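# Partially Known Probabilities: A Short Proof of Smets' Characterization

Claude

*Autonomous unpublished manuscript*

### Abstract:

Smets (1994) found that Hacking's frequency principle and a monotonicity requirement determine the belief function attached to a chance set-up with two or three outcomes and unknown probabilities. We give a short and complete proof. It works for any finite number of outcomes and assumes neither a density nor symmetry of the masses.

## 1. INTRODUCTION.

1) A ball is drawn from an urn whose composition is only partly known. What should an agent believe about its colour? Smets (1994) answers with a belief function on $W=\Delta\times\Omega$, where $\Omega=\{1,\dots,n\}$ is the set of outcomes and $\Delta$ is the simplex of probability vectors on $\Omega$. Partial knowledge then enters by conditioning.

His main result, for $n=2$ and $n=3$, is that his requirements leave only one such belief function. *Its focal elements are labelled by the points $q\in\Delta$. The one labelled $q$ pairs each $p\in\Delta$ with the outcome $i$ that maximizes $p_i/q_i$. The mass is spread uniformly over the labels.*

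2) The only derivation of this uniqueness that we know is Smets' own. For $n=3$ he tests each focal element against a two-parameter family of segments, and concludes that its frontiers are straight and concurrent. He then has to recover a density, assumed symmetric, from its integrals over a family of triangles. The first step is supported by a figure, and the proof of the second is omitted.

We need neither a study of the frontiers nor an integral equation. The label $q$ is defined by a supremum. Taking the minimum of two vectors shows that this supremum acts as a threshold. Hacking's principle, applied to one outcome, then gives the distribution function of the threshold directly. The whole argument is Steps 1–3 of section 4, with the two observations of section 2. The other material recovers Smets' formulas.

3) The belief function itself is the "structure of the second kind" of Dempster (1966), to whom the volume formula (2.3) is due. Jacob et al. (2021) identify it with Gumbel-max sampling.

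Two ideas in our proof are familiar elsewhere. Representing a monotone choice rule by thresholds, or prices, is a theme of mechanism design (Roberts 1979; Lavi, Mu'alem and Nisan 2009). Reading a choice probability as a joint distribution function is standard in random utility theory (Train 2003). We use no theorem from these sources.

## 2. WHAT THE FREQUENCY PRINCIPLE GIVES.

Write a subset of $W$ as $\bigcup_i A_i\times\{i\}$, and call $A_i\subseteq\Delta$ the *cell* of $i$. The masses of a belief function on $W$ form a probability distribution $\Pr$ on such subsets, the focal elements. We assume only that "$p\in A_i$" is an event for each $p$ and $i$. Smets' basic belief densities are a special case.

Dempster conditioning on $\mathcal P\subseteq\Delta$, unnormalized as in Smets, followed by marginalization to $\Omega$, gives
$$\mathrm{bel}(X\mid\mathcal P)=\Pr\big(\emptyset\ne\{i:A_i\cap\mathcal P\neq\emptyset\}\subseteq X\big).$$

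**Requirement 1** (Hacking 1965)**:** $\mathrm{bel}(X\mid\{p\})=\sum_{i\in X}p_i$ for all $p\in\Delta$ and $X\subseteq\Omega$.

1) The $n$ disjoint events "$p$ lies in $A_i$ and in no other cell" have probabilities $p_i$, which add up to 1. So Requirement 1 says exactly that, for each $p$,
$$p\text{ lies almost surely in exactly one cell, and }\Pr(p\in A_i)=p_i. \tag{2.1}$$

We let a nonzero vector of weights $x\geq0$ stand for the point $x/|x|$ of $\Delta$, where $|x|=\sum_jx_j$. Inequalities between vectors are coordinatewise, and *positive* means that every coordinate is positive. Since the rationals are countable, almost every focal element has the following property:
$$\text{each positive rational vector lies in exactly one cell.} \tag{2.2}$$

2) Let $\lambda$ be the uniform probability on $\Delta$, and let $e_1,\dots,e_n$ be the vertices of $\Delta$. Put
$$C_i(q)=\{p\in\Delta: p_iq_j\ge p_jq_i\text{ for all }j\},\qquad T_i(p)=\{q\in\Delta:p\in C_i(q)\}.$$
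The $C_i(q)$ are Smets' cells (his equation 4.2). If $p_i>0$, then
$$q=\frac{q_i}{p_i}\,p+\sum_{j\ne i}\Big(q_j-\frac{q_ip_j}{p_i}\Big)e_j .$$
Hence $T_i(p)$ is the simplex with vertices $p$ and $e_j$, $j\neq i$. It shares a base with $\Delta$ and has $p_i$ times its height. If $p_i=0$, it is that base. In both cases
$$\lambda(T_i(p))=p_i. \tag{2.3}$$

## 3. THE CASE OF TWO OUTCOMES.

This case shows the idea. Let $\Omega=\{S,F\}$, and identify $\Delta$ with the range $[0,1]$ of $p_S$.

**Requirement 2:** $A_S$ is a final interval of $[0,1]$ and $A_F$ is an initial interval.

By (2.2) the two intervals have a common endpoint $u$. By (2.1),
$$\Pr(u<x)\le x\le\Pr(u\le x)\qquad(0\le x\le1).$$
So $u$ is uniform, which is Smets' result. Two properties follow.

1) If $a\le p_S\le b$ is all that is known, then $\mathrm{bel}(S)=\Pr(u<a)=a$ and $\mathrm{bel}(F)=\Pr(u>b)=1-b$.

2) Suppose $r\geq1$ successes and $s\geq1$ failures are observed in independent trials. Dempster's rule intersects $r$ intervals $[u_k,1]$ and $s$ intervals $[0,u_k]$, where the $u_k$ are independent and uniform. Whether the intersection is empty depends only on the ranks of the $u_k$, which are independent of their order statistics. After normalization, the focal interval is therefore distributed as $[u_{(r)},u_{(r+1)}]$. Its density at $[a,b]$ is
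$$\frac{(r+s)!}{(r-1)!\,(s-1)!}\,a^{r-1}(1-b)^{s-1}.$$
The belief in a success at the next trial is $E\,u_{(r)}=r/(r+s+1)$. For a failure it is $s/(r+s+1)$.

## 4. THE CASE OF THREE OR MORE OUTCOMES.

For $n=3$, Smets imposes the following.

**Requirement 3:** Label the outcomes $A,B,C$ in any order, and let $a_1>0$ and $0\le b_0<1-a_1$. The cell of $A$ meets the segment from $(0,b_0,1-b_0)$ to $(a_1,1-a_1,0)$ in a final subsegment, possibly empty.

He states this for one labelling and applies it to all. The empty case must be allowed, because it occurs in his solution. We use only one consequence, which makes sense for every $n$: lowering the weights of its rivals does not harm an outcome.

**Requirement M:** For almost every focal element, if $x$ is positive, $x\in A_i$, $0\le y\le x$ and $y_i=x_i$, then $y\in A_i$.

For $n=2$ this follows from Requirement 2. For $n=3$, take $b_0=0$ in Requirement 3. Moving forward on that segment lowers the weight of $C$ and keeps the other two weights fixed. So from a positive vector we may lower any one rival. To lower both, do so in turn, leaving for last a weight that vanishes. If both vanish, then $y$ stands for $e_i$, which lies in $A_i$ almost surely by (2.1).

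Now let $n\ge2$, and assume only Requirements 1 and M.

**Step 1: the threshold.** Let $R$ be the set of positive rational vectors with $x_n=1$. Put $t_n=1$ and
$$t_j=\sup\{x_j:x\in R\cap A_n\}\in[0,\infty]\qquad(j<n),$$
with $\sup\emptyset=0$. These are random variables, since $R$ is countable. Almost surely, for all $x\in R$ and $j<n$,
$$x_j>t_j\ \Rightarrow\ x\notin A_n,\qquad\qquad x_j<t_j\ \Rightarrow\ x\notin A_j. \tag{4.1}$$

The first implication holds by definition. For the second, choose $y\in R\cap A_n$ with $y_j>x_j$. The coordinatewise minimum of $x$ and $y$ agrees with $x$ at $j$ and with $y$ at $n$. If $x$ were in $A_j$, Requirement M would put this minimum in both $A_j$ and $A_n$, contrary to (2.2).

**Step 2: its distribution.** Let $x\in R$. By (4.1) and (2.2), $x$ lies in $A_n$ if $x_j<t_j$ for all $j<n$, and only if $x\le t$. Thus (2.1) gives
$$\Pr(t_j>x_j\text{ for all }j<n)\ \le\ 1/|x|\ \le\ \Pr(t\ge x).$$
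Approximating from below and from above by points of $R$, we obtain
$$\Pr(t\ge x)=1/|x|\quad\text{for every positive }x\text{ with }x_n=1. \tag{4.2}$$

Letting $x_1,\dots,x_{n-1}\to0$ shows that $t$ is almost surely positive. Letting one $x_j\to\infty$ shows that it is almost surely finite. So (4.2) is the joint survival function of $(t_1,\dots,t_{n-1})$, and it determines the distribution of $t$.

If $v$ is uniform on $\Delta$, then $v/v_n\ge x$ means $v\in T_n(x/|x|)$. By (2.3) this also has probability $1/|x|$. Hence $t$ is distributed as $v/v_n$, and $q=t/|t|$ is uniform on $\Delta$.

**Step 3: the cells.** Let $p\in\Delta$, and suppose $i$ is the only maximizer of $p_j/t_j$. Then $p$ has a multiple $y$ such that $y_j<t_j$ for all $j\neq i$, while $y_i$ equals 1 if $i=n$ and is a rational above $t_i$ if $i<n$. Raise the coordinates of $y$ other than the $i$-th to get $x\in R$, keeping $x_j<t_j$ for $j\ne i,n$. By (4.1), $x$ lies in no cell other than $A_i$. So $x\in A_i$ by (2.2), and $p\in A_i$ by Requirement M.

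In the other direction, let $p\in A_i$ be positive, and suppose $p_j/t_j>p_i/t_i$ for some $j$. Scale the weight of $i$ to 1. Lower the weight of $j$ slightly to a rational, and lower the remaining weights to positive rationals so small that $j$ is the only maximizer. The resulting vector lies in $A_i$ by Requirement M, and in $A_j$ by the preceding paragraph. This contradicts (2.2).

We have proved the following.

**Theorem.** *Let $n\ge2$, and assume Requirements 1 and M. There is a random point $q$, uniform on $\Delta$, such that almost surely, for every $i$:*

*(a) $A_i$ contains every $p\in\Delta$ for which $i$ is the only maximizer of $p_j/q_j$;*

*(b) every positive $p\in A_i$ lies in $C_i(q)$.*

Smets draws $\Delta$, for $n=3$, as an equilateral triangle of height 1. Its area is $1/\sqrt3$, so the uniform density is his constant $\sqrt3$.

We add two complements, and then compute the induced beliefs.

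1) *Existence.* For uniform $q$, the cells $C_i(q)$ satisfy all the requirements. Requirement 1 follows from (2.3), since a tie for the maximum at a given $p$ has probability 0. Requirements 2 and M are immediate. Requirement 3 holds because $p_B/p_A$ and $p_C/p_A$ are nonincreasing along each of its segments.

2) *The boundary of $\Delta$.* Under Smets' own hypotheses, where $n\le3$ and the cells form a partition, (b) holds on the boundary too. Indeed, (a) assigns every boundary point except, for $n=3$, one tie on each side of the triangle. Suppose the tie on side $BC$ belonged to the cell of $A$. By Requirement 3 that cell would contain positive points with $p_A$ arbitrarily small. But (b) forces $p_A\ge q_A$.

So the cells are exactly the $C_i(q)$, up to the allocation of ties among the tied outcomes. Like Smets, we compute with the closed cells.

3) *One outcome.* Let $\mathcal P\neq\emptyset$ with $p_i>0$ on $\mathcal P$, and put $s_j=\sup_{p\in\mathcal P}p_j/p_i$. Up to a null set, $C_i(q)$ is the only cell meeting $\mathcal P$ exactly when $q_j/q_i\geq s_j$ for all $j$. By (2.3),
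$$\mathrm{bel}(\{i\}\mid\mathcal P)=\frac1{s_1+\dots+s_n}. \tag{4.3}$$
The belief is 0 if some $s_j$ is infinite, or if $p_i$ vanishes somewhere on $\mathcal P$. For a set $\mathcal P$ of two points, this computation appears in Moulton and Jiang (2018).

4) *Lower probabilities.* Let $n=3$ and $\mathcal P=\{p\in\Delta:l\le p\le h\}$, where each lower bound $l_i$ and each upper bound $h_i$ is attained. Let $i,j,k$ be the outcomes in any order. Since $l_i$ and $h_j$ are attained, $l_k\le1-l_i-h_j\le h_k$. So $\mathcal P$ contains the point $p^{ij}$ with $i$-th coordinate $l_i$ and $j$-th coordinate $h_j$. Thus (4.3) becomes
$$\mathrm{bel}(\{i\}\mid\mathcal P)=\frac{l_i}{l_i+h_j+h_k}.$$

Next, $1-\mathrm{bel}(\{i,j\}\mid\mathcal P)$ is the measure of $\bigcup_{p\in\mathcal P}T_k(p)$. Any $p\in\mathcal P$ can be moved to the segment $[p^{ik},p^{jk}]\subseteq\mathcal P$ by raising $p_k$ and lowering $p_i$ and $p_j$. This only enlarges $T_k(p)$. The union is therefore the trapezium with vertices $e_i,e_j,p^{ik},p^{jk}$.

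Relative to $\Delta$, this trapezium has height $h_k$ and parallel sides $1$ and $1-h_k-l_i-l_j$. Its measure is $h_k(2-h_k-l_i-l_j)$, whence
$$\mathrm{bel}(\{i,j\}\mid\mathcal P)=(1-h_k)^2+h_k(l_i+l_j).$$
These are the formulas of Smets' section 4.

## 5. BETTING PROBABILITIES.

Let $\mu$ be the normalized volume on $\mathcal P$. By Fubini's theorem, for almost every $q$ the points $p$ with a tie form a $\mu$-null set. Up to that set, the conditioned focal element is a copy of $\mathcal P$. The pignistic transformation on $W$ spreads its mass according to $\mu$, so outcome $i$ receives the share $\mu(C_i(q))$. Exchanging the integrals as Smets does, and using (2.3),
$$\mathrm{BetP}(i)=\int\mu(C_i(q))\,d\lambda(q)=\int\lambda(T_i(p))\,d\mu(p)=\int p_i\,d\mu(p).$$

Thus BetP is the centre of gravity of $\mathcal P$. For $n=2$ and $\mathcal P=[a,b]$ this gives $\mathrm{BetP}(S)=(a+b)/2$. The value $(1+a-b)/2$ in Smets' section 5 appears to be a misprint.

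## 6. CONCLUSIONS.

1) Smets' characterization comes down to the threshold property (4.1), which yields both the masses and the cells. Only the segments through the vertices are needed for the theorem. The existence of a density and its symmetry are conclusions, and the proof is the same for every $n$.

2) Requirement M is essentially the consequence that Oberst and Sontag (2019) draw from their counterfactual stability condition. Haugh and Singal (2023) show that stability among finitely many distributions does not single out Gumbel-max sampling. This does not conflict with the theorem, where monotonicity is required over the whole simplex.
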